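\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[square]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sd}{sd}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\title{The Flow-Matching Test of Conditional Homogeneity:\\
A Short Proof of the Normal Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Zhu and Zhao (2026): under
equality of two conditional distributions, their cross-fitted, studentized
cross $U$-statistic is equivalent to its oracle version and asymptotically
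standard normal. The only limit theorems used are the central limit theorem
and the weak law for real random variables. One scalar lemma, applied twice,
gives the oracle limit. A two-term identity for the residuals and the triangle
inequality transfer it to the fitted statistic. As in the original, the kernel
is bounded and the group sizes are comparable. Our remaining assumptions are
weaker than the original ones: uniformly integrable squared residuals, a
covariance operator bounded away from zero in norm, and $L^2$-consistent
regression estimators whose errors have product $o_p(n^{-1/2})$. The theorems
on size and power follow in a few lines.
\end{abstract}

\section{Introduction}

Two populations may have different covariate distributions and still share the
law of the response given the covariates. Let $(Y^{(a)},X^{(a)})$, $a=1,2$, be
random pairs in $\mathbb R^{d_y}\times\mathbb R^{d_x}$ whose covariate laws
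have densities and are mutually absolutely continuous. The hypothesis of
interest is
\[
H_0:\quad P_{Y^{(1)}\mid X^{(1)}}(\cdot\mid x)=P_{Y^{(2)}\mid X^{(2)}}(\cdot\mid x)
\quad\text{for $P_{X^{(1)}}$-almost every }x.
\]
Tests have been built from conformal prediction \citep{hu} and from conditional
generators \citep{gao}. \citet{zhu} multiply a flow-matching residual by a
classification residual, embed the product in a reproducing kernel Hilbert
space (RKHS), and studentize the inner product of two half-sample means. Their
main result, Theorem~3, says that estimating the two regressions has no
first-order effect on this statistic under $H_0$, and that its limit is
$N(0,1)$. It assumes residual moments of order $4+\eta$, covariance operators
that converge in trace norm to a nonzero limit, and a product rate for the
$L^4$ errors of the regressions.

The version of that paper available to us states its theorems without proofs,
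so we compare with the proofs written for closely related statistics.
\citet[Theorem~4.2]{kim} introduced the studentized cross $U$-statistic. They
condition on one half of the data and verify Lyapunov's condition through an
eigenfunction expansion of the kernel. \citet{shekhar} treat two samples, again
under fourth-moment conditions. Both papers also cover high-dimensional regimes
that do not arise here. Closest to the present problem is
\citet[Theorem~4.1]{martinez}, which allows estimated regressions. Its proof
combines the argument of Kim and Ramdas with a Hilbert-valued doubly robust
expansion, and retains the fourth moments. \citet{zenati} analyze a similar
statistic using a central limit theorem in Hilbert space, and \citet{leman}
allow learned kernels.

\subsection{Our contributions}

We prove the main theorem without invoking any of these results. Our theorems
carry the same numbers as those of \citet{zhu}, and each implies its
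counterpart there. Three points keep the proof short.
\begin{itemize}
\item We only ever look at the data in one direction. Lemma~\ref{lem:scalar}
treats the mean and the standard deviation of a scalar projection together.
Applied to one half of a fold, it shows that this half yields a nondegenerate
direction. Applied to the other half, it gives the normal limit. We need no
weak convergence in Hilbert space, no convergence of covariance operators, no
eigenfunction series and no fourth-moment calculation.

\item We never expand the fitted variance. The standard error is a seminorm of
the scores, so one triangle inequality compares it with the oracle standard
error.

\item We split the error in the product of residuals into two terms, each of
which has a factor bounded by one. Second moments therefore suffice
(Lemma~\ref{lem:nuisance}). The split does not use $H_0$, so it also serves
for the power theorem.
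\end{itemize}
As a by-product, the conclusions hold under the weaker
Assumption~\ref{ass} below.

Several ingredients are borrowed. Conditioning on one half, and bounding the
conditional variance from below by means of a leading eigenvector and a scalar
central limit theorem, are ideas of \citet{kim}. That a product of residuals
has a bias of product form is the principle behind double machine learning
\citep{chernozhukov} and the generalised covariance measure
\citep{shah,lundborg}. Our contribution is the reduction of the whole proof to
the two lemmas.

\subsection{Notations}

We write $\|\cdot\|$ for Euclidean and Hilbert norms, and $\lesssim$ for an
inequality up to a constant that does not depend on $n$. For scalars or vectors
$x=(x_i)_{i\in A}$, put
\[
\bar x_A=\frac1{|A|}\sum_{i\in A}x_i,\qquad
\|x\|_A^2=\frac1{|A|}\sum_{i\in A}\|x_i\|^2 .
\]
For $R_n\in[0,\infty]$, the statement $R_n=O_p(1)$ means
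$\lim_{M\to\infty}\limsup_nP(R_n>M)=0$.

We use the following textbook fact. For each $n$, let $(x_i)_{i\in A}$ be
independent centered real variables, with $|A|\to\infty$. If the $x_i^2$ are
uniformly integrable over $i$ and $n$, and $\E\|x\|_A^2\to1$, then
\begin{equation}\label{eq:classical}
\sqrt{|A|}\,\bar x_A\dto N(0,1),\qquad \|x\|_A^2\pto1 .
\end{equation}
The first limit is Lindeberg's theorem \citep[Theorem~27.2]{billingsley}, whose
condition follows from uniform integrability. The second is the weak law:
truncating $x_i^2$ at $M$ bounds the mean absolute deviation of $\|x\|_A^2$ by
$M/\sqrt{|A|}+2\max_i\E[x_i^2\mathbb I\{x_i^2>M\}]$.

\section{Background on Flow Matching}

Fix a source law $\rho$ on $\mathbb R^{d_y}$ with a strictly positive density
and a finite first moment. Draw $\zeta\sim\rho$ and
$T\sim\operatorname{Unif}(0,1)$ independently of each other and of everything
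else. Flow matching \citep{lipman} joins $\zeta$ to the response by a segment
and regresses the velocity on the time, the position and the covariate:
\[
W^{(a)}=\bigl(T,\,(1-T)\zeta+TY^{(a)},\,X^{(a)}\bigr),\qquad
v^{(a)}(w)=\E[Y^{(a)}-\zeta\mid W^{(a)}=w].
\]
These conditional means are assumed to exist. The test is motivated by the
following fact.

\begin{theorem}[Characterization]\label{thm:char}
Suppose that, for $P_{X^{(1)}}$-almost every $x$, the two conditional response
laws have finite first moments and the fields $v^{(a)}(\cdot,\cdot,x)$ are
$C^1$ on $[0,1)\times\mathbb R^{d_y}$. Then $H_0$ holds if and only if
$v^{(1)}(\cdot,\cdot,x)\equiv v^{(2)}(\cdot,\cdot,x)$ for
$P_{X^{(1)}}$-almost every $x$.
\end{theorem}

The asymptotic theory uses neither this theorem nor its smoothness assumption.
For completeness we prove it in the Appendix.

\section{Methodology}\label{sec:method}

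We recall the test of \citet{zhu} in a form suited to the proof. The
observations $(Y_i,X_i)$, $i\le n=n_1+n_2$, are independent. The first $n_1$
come from group~1 and the others from group~2, and we set
$D_i=\mathbb I\{i\le n_1\}$. We assume $n_1/n\to\lambda\in(0,1)$. The group
laws may depend on $n$.

Let $(D,Y,X)$ be a draw from the pooled population. That is, $P(D=1)=n_1/n$,
and $(Y,X)$ comes from group~1 if $D=1$ and from group~2 if $D=0$. With
$W=(T,(1-T)\zeta+TY,X)$, define
\begin{gather*}
\pi(W)=\E[D\mid W],\qquad v(W)=\E[Y-\zeta\mid W],\\
\varepsilon=Y-\zeta-v(W),\qquad \xi=\{D-\pi(W)\}\varepsilon .
\end{gather*}
By Bayes' rule, $\pi$ and $v=\pi v^{(1)}+(1-\pi)v^{(2)}$ are the nuisance
functions of Zhu and Zhao.

Fix $L\ge2$. Divide each group into $L$ folds and each fold into two halves,
with sizes differing by at most one at each step. Joining the groups gives the
halves $\cL_\ell$ and $\cR_\ell$ of fold $\ell$. Below, $A$ is any one of these
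halves and $A^{(a)}$ is its part in group $a$. Since
$|A^{(a)}|=n_a/(2L)+O(1)$,
\begin{equation}\label{eq:balance}
|A|=\frac n{2L}+O(1),\qquad \frac{|A^{(a)}|}{|A|}=\frac{n_a}{n}+O(1/n).
\end{equation}
The estimators $\widehat\pi^{(-\ell)}\in[0,1]$ and $\widehat v^{(-\ell)}$ are
fitted by any method that uses only the observations outside fold $\ell$ and
independent training randomness. On that fold we use
\[
\widehat\xi=\{D-\widehat\pi^{(-\ell)}(W)\}\{Y-\zeta-\widehat v^{(-\ell)}(W)\}.
\]

Let $K$ be a fixed continuous positive definite kernel with
$K(w,w)\le\kappa^2$, and let $\mathbb H$ be its RKHS, which is separable. Fix
$m,k\ge1$. Each observation receives its own independent copies
$\zeta_{i1},\dots,\zeta_{im}$ of $\zeta$ and $T_{i1},\dots,T_{ik}$ of $T$. For
a function $g$ of $(D,Y,X,\zeta,T)$, write $g_{ijs}$ for its value at
$(D_i,Y_i,X_i,\zeta_{ij},T_{is})$. When $g$ takes values in $\mathbb R^{d_y}$,
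put
\[
F_i(g)=\frac1{mk}\sum_{j=1}^m\sum_{s=1}^k g_{ijs}K(W_{ijs},\cdot)\in\mathbb H^{d_y}.
\]
The oracle and fitted features are $\Psi_i=F_i(\xi)$ and
$\widehat\Psi_i=F_i(\widehat\xi)$.

For real $x=(x_i)_{i\in A}$, define the within-group standard deviation by
\[
\sd_A(x)^2=\sum_{a=1}^2\frac{|A^{(a)}|}{|A|}\cdot\frac1{|A^{(a)}|-1}
\sum_{i\in A^{(a)}}(x_i-\bar x_{A^{(a)}})^2 .
\]
With the scores
$\widehat S_i=\langle\widehat\Psi_i,\overline{\widehat\Psi}_{\cR_\ell}\rangle$,
$i\in\cL_\ell$, the statistic of fold $\ell$ is given by
\[
\widehat U_\ell=\bigl\langle\overline{\widehat\Psi}_{\cL_\ell},
\overline{\widehat\Psi}_{\cR_\ell}\bigr\rangle,\qquad
\widehat\sigma_\ell=\frac{\sd_{\cL_\ell}(\widehat S)}{\sqrt{|\cL_\ell|}},\qquad
\widehat Z_\ell=\frac{\widehat U_\ell}{\widehat\sigma_\ell}.
\]
The oracle quantities $U_\ell,\sigma_\ell,Z_\ell$ use $\Psi$ in place of
$\widehat\Psi$. A statistic with zero standard error is taken to be $+\infty$
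if its numerator is positive, and $0$ otherwise. The test rejects when
$p_{\mathrm{Bonf}}=\min\{1,L\min_\ell[1-\Phi(\widehat Z_\ell)]\}$ is below
$\alpha$, where $\Phi$ is the standard normal distribution function.

We record two elementary properties of this construction. First, $\sd_A(x)$ is
the Euclidean norm of a linear function of $x$, and centering decreases a sum
of squares. Hence, as soon as both $|A^{(a)}|\ge2$,
\begin{equation}\label{eq:seminorm}
|\sd_A(x)-\sd_A(y)|\le\sd_A(x-y)\le\sqrt2\,\|x-y\|_A .
\end{equation}
Second, for square integrable $g$, with constants that do not depend on $g$,
\begin{equation}\label{eq:meansquare}
\E\|F(g)\|_A^2\lesssim\E\|g\|^2,\qquad
\E\bigl\|\overline{F(g)}_A-\E[gK(W,\cdot)]\bigr\|^2\lesssim\frac{\E\|g\|^2}{n}.
\end{equation}
Indeed, $\|F_i(g)\|^2\le\kappa^2(mk)^{-1}\sum_{j,s}\|g_{ijs}\|^2$ by convexity.
Each $g_{ijs}$ has the law of $g$ given $D=D_i$, an event whose probability is
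bounded below. So $\E\|F_i(g)\|^2\lesssim\E\|g\|^2$, which gives the first
bound. The $F_i(g)$ are independent, so their average has variance
$\lesssim\E\|g\|^2/n$. Its expectation differs from $\E[gK(W,\cdot)]$ only in
weighting the groups by $|A^{(a)}|/|A|$ instead of $n_a/n$. By
\eqref{eq:balance}, the squared bias is $\lesssim\E\|g\|^2/n^2$.

\section{Asymptotic theory}

Define the pooled second-moment operator and its associated seminorm by
\[
\cC_nh=\frac1n\sum_{i=1}^n\E[\langle\Psi_i,h\rangle\Psi_i],\qquad
\tau_n(h)=\langle\cC_nh,h\rangle^{1/2}.
\]
The estimation errors are the random variables
\[
e_\pi=\max_\ell\|\widehat\pi^{(-\ell)}-\pi\|_{L^2(P_W)},\qquad
e_v=\max_\ell\|\widehat v^{(-\ell)}-v\|_{L^2(P_W)} .
\]

\begin{assumption}\label{ass}
In the setting of Section~\ref{sec:method}:
\begin{enumerate}[label=(\roman*),nosep]
\item $\|\varepsilon\|^2$ is uniformly integrable over $n$;
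\item $\liminf_n\|\cC_n\|_{\mathrm{op}}>0$;
\item $e_\pi+e_v=o_p(1)$;
\item $e_\pi e_v=o_p(n^{-1/2})$.
\end{enumerate}
\end{assumption}

Under $H_0$, Assumption~1 of \citet{zhu} implies all four conditions. Its first
part bounds the moments of $\varepsilon$ of order $4+\eta$ in both groups,
which gives (i). It also requires $\cC_n\to\cC$ in trace norm with
$\operatorname{tr}\cC>0$, so
$\|\cC_n\|_{\mathrm{op}}\to\|\cC\|_{\mathrm{op}}>0$, which gives (ii). Its
second part requires the $L^4(P_{W^{(a)}})$ errors to be $O_p(r_{\pi,n})$ and
$O_p(r_{v,n})$, where both rates and $\sqrt n\,r_{\pi,n}r_{v,n}$ tend to zero.
This gives (iii) and (iv), because
$\|\cdot\|_{L^2(P_W)}\le\max_a\|\cdot\|_{L^4(P_{W^{(a)}})}$.

We write the proofs for nonrandom partitions. Partitions drawn independently of
the data are covered as well. The oracle limits below hold along every sequence
of partitions, hence uniformly over partitions, and in
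Lemma~\ref{lem:nuisance} the partition can be included in the conditioning.

\begin{lemma}[One direction]\label{lem:scalar}
Assume $H_0$ and Assumption~\ref{ass}(i). Then $\E\Psi_i=0$ for all $i$.
Moreover, let $h_n$ be a random element of $\mathbb H^{d_y}$, independent of
$(\Psi_i)_{i\in A}$, with $\|h_n\|=O_p(1)$ and $1/\tau_n(h_n)=O_p(1)$. Then the
variables $x_i=\langle\Psi_i,h_n\rangle/\tau_n(h_n)$, set to $0$ if
$\tau_n(h_n)=0$, satisfy
\[
\sqrt{|A|}\,\bar x_A\dto N(0,1),\qquad \sd_A(x)\pto1 .
\]
\end{lemma}

\begin{proof}
Under $H_0$, the label $D$ is independent of $(Y,\zeta,T)$ given $X$. The same
is true given $W$, since $W$ consists of $X$ and a function of $(Y,\zeta,T)$.
Thus $\E[\varepsilon\mid W,D]=\E[\varepsilon\mid W]=0$, and $\E\Psi_i=0$.

Suppose first that $h_n$ is nonrandom and lies in
$B_n(M)=\{h:\|h\|\le M,\ \tau_n(h)\ge1/M\}$. The $x_i$ are independent and
centered. Their squares are at most
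$M^4\kappa^2(mk)^{-1}\sum_{j,s}\|\varepsilon_{ijs}\|^2$, so they are uniformly
integrable. The definition of $\tau_n$ and \eqref{eq:balance} give
$\E\|x\|_A^2=1+O(1/n)$. Hence \eqref{eq:classical} applies. Since each
$\E\bar x_{A^{(a)}}^2=O(1/n)$, we also have
$\sd_A(x)^2=\|x\|_A^2+o_p(1)\pto1$.

The sequence was arbitrary, so both limits are uniform over $B_n(M)$. For
random $h_n$, condition on $h_n$. The probabilities in question then differ
from their claimed limits by at most $o(1)+P\{h_n\notin B_n(M)\}$. Let
$n\to\infty$ and then $M\to\infty$.
\end{proof}

Fix a fold and drop $\ell$ from its halves. Put
\[
G_A=\sqrt{|A|}\,\overline\Psi_A,\qquad
Q=\langle G_\cL,G_\cR\rangle,\qquad
V=\sd_\cL\bigl((\langle\Psi_i,G_\cR\rangle)_{i\in\cL}\bigr),
\]
and define $\widehat G_A,\widehat Q,\widehat V$ in the same way from
$\widehat\Psi$. Then $(Q,V)=\sqrt{|\cL||\cR|}\,(U_\ell,\sigma_\ell)$, and
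likewise with hats. Under the hypotheses of Lemma~\ref{lem:scalar},
\eqref{eq:meansquare} with $g=\xi$ gives
\begin{equation}\label{eq:tight}
\|G_A\|=O_p(1),\qquad\|\Psi\|_A=O_p(1).
\end{equation}

\begin{theorem}[Oracle normal limit]\label{thm:oracle}
Assume $H_0$ and Assumption~\ref{ass}(i)--(ii). In every fold,
$Z_\ell\dto N(0,1)$ and $1/V=O_p(1)$.
\end{theorem}

\begin{proof}
The operator $\cC_n$ is positive with finite trace, so it has a unit
eigenvector $\phi_n$ with eigenvalue $\gamma_n=\|\cC_n\|_{\mathrm{op}}$. By the
Cauchy--Schwarz inequality,
\[
\tau_n(G_\cR)\ge\frac{|\langle G_\cR,\cC_n\phi_n\rangle|}{\tau_n(\phi_n)}
=\gamma_n\left|\frac{\langle G_\cR,\phi_n\rangle}{\tau_n(\phi_n)}\right| .
\]
By (ii), $\gamma_n=\tau_n(\phi_n)^2$ stays away from zero. So
Lemma~\ref{lem:scalar} with $A=\cR$ and $h_n=\phi_n$ shows that the last
fraction converges in law to $N(0,1)$. This law has no atom at zero, and
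therefore $1/\tau_n(G_\cR)=O_p(1)$.

By this and \eqref{eq:tight}, the lemma applies again with $A=\cL$ and
$h_n=G_\cR$. It gives $Q/\tau_n(G_\cR)\dto N(0,1)$ and
$V/\tau_n(G_\cR)\pto1$. Both claims follow.
\end{proof}

We turn to the estimated regressions. The next lemma holds whether or not $H_0$
is true.

\begin{lemma}[Estimation error]\label{lem:nuisance}
Under Assumption~\ref{ass}(i) and (iii), the differences
$\delta_i=\widehat\Psi_i-\Psi_i$ satisfy
\[
\|\delta\|_A=o_p(1),\qquad
\|\bar\delta_A\|\le\kappa\,e_\pi e_v+o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $\E_*$ denote expectation given the fits $\widehat\pi,\widehat v$ used in
the fold containing $A$. These fits are independent of the data in that fold.
We may work on the event $\|\widehat v-v\|_{L^2(P_W)}<\infty$, whose
probability tends to one. We have $\delta_i=F_i(g)$, where
\[
g=\widehat\xi-\xi=(\pi-\widehat\pi)\,\varepsilon-(D-\widehat\pi)(\widehat v-v)
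\]
and all functions are evaluated at $W$. Since $\E[\varepsilon\mid W]=0$ and
$\E[D\mid W]=\pi$, we get $\E_*[g\mid W]=(\widehat\pi-\pi)(\widehat v-v)$.
Hence
\[
\|\E_*[gK(W,\cdot)]\|\le\kappa\,e_\pi e_v .
\]
Since $|\pi-\widehat\pi|\le1$ and $|D-\widehat\pi|\le1$, for every $M$ we also
have
\[
\E_*\|g\|^2\le2M^2e_\pi^2
+2\E\bigl[\|\varepsilon\|^2\mathbb I\{\|\varepsilon\|>M\}\bigr]+2e_v^2 .
\]
Thus $\E_*\|g\|^2=o_p(1)$. Now apply \eqref{eq:meansquare} and Markov's
inequality, both conditionally on the fits.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Studentized oracle equivalence]\label{thm:main}
Assume $H_0$ and Assumption~\ref{ass}. Then
\[
\max_\ell n|\widehat U_\ell-U_\ell|\pto0,\qquad
\max_\ell\Bigl|\frac{\widehat\sigma_\ell}{\sigma_\ell}-1\Bigr|\pto0,\qquad
\max_\ell|\widehat Z_\ell-Z_\ell|\pto0,
\]
and $\widehat Z_\ell\dto N(0,1)$ for every $\ell$.
\end{theorem}

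\begin{proof}
As $L$ is fixed, it suffices to treat one fold. Lemma~\ref{lem:nuisance} and
(iv) give $\|\widehat G_A-G_A\|=o_p(1)$ for both halves. With \eqref{eq:tight},
this yields $\widehat Q-Q=o_p(1)$, which is the first claim. Next,
\[
\langle\widehat\Psi_i,\widehat G_\cR\rangle-\langle\Psi_i,G_\cR\rangle
=\langle\delta_i,\widehat G_\cR\rangle+\langle\Psi_i,\widehat G_\cR-G_\cR\rangle,
\]
so \eqref{eq:seminorm} gives
\[
|\widehat V-V|\le\sqrt2\,\bigl(\|\delta\|_\cL\|\widehat G_\cR\|
+\|\Psi\|_\cL\|\widehat G_\cR-G_\cR\|\bigr)=o_p(1).
\]
By Theorem~\ref{thm:oracle}, $1/V=O_p(1)$. Hence
$\widehat\sigma_\ell/\sigma_\ell=\widehat V/V\pto1$, and both standard errors
are positive with probability tending to one. On that event,
\[
\widehat Z_\ell=\frac V{\widehat V}\Bigl(Z_\ell+\frac{\widehat Q-Q}{V}\Bigr)
=Z_\ell+o_p(1),
\]
because $Z_\ell\dto N(0,1)$. This proves the last two claims.
\end{proof}

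The oracle statistics use disjoint data, so the fitted statistics are
asymptotically independent; \citet[Theorem~2.4]{jin} obtain the same property
for a different test. This gives the exact limit of the size, for which Zhu and
Zhao state the upper bound $\alpha$.

\begin{theorem}[Asymptotic size]\label{thm:size}
Assume $H_0$ and Assumption~\ref{ass}. For every $\alpha\in(0,1)$,
\[
P(p_{\mathrm{Bonf}}<\alpha)\longrightarrow1-(1-\alpha/L)^L\le\alpha .
\]
\end{theorem}

\begin{proof}
The variables $Z_1,\dots,Z_L$ are independent. Theorems~\ref{thm:oracle} and
\ref{thm:main} therefore give
$(\widehat Z_1,\dots,\widehat Z_L)\dto N(0,I_L)$. The test rejects exactly when
$\max_\ell\widehat Z_\ell>\Phi^{-1}(1-\alpha/L)$.
\end{proof}

For the power of the test, let $\mu_n=\E[\xi K(W,\cdot)]$ and
$\Delta_n=\|\mu_n\|^2$. The condition on the errors below follows from the
condition $r_{\pi,n}r_{v,n}=o(\sqrt{\Delta_n})$ of Zhu and Zhao.

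\begin{theorem}[Consistency]\label{thm:power}
Suppose that Assumption~\ref{ass}(i) and (iii) hold, that $n\Delta_n\to\infty$,
and that $e_\pi e_v=o_p(\sqrt{\Delta_n})$. Then
$\max_\ell|\widehat U_\ell/\Delta_n-1|\pto0$, each
$\widehat Z_\ell\pto+\infty$, and $P(p_{\mathrm{Bonf}}<\alpha)\to1$ for every
$\alpha\in(0,1)$.
\end{theorem}

\begin{proof}
By \eqref{eq:meansquare} with $g=\xi$ and Lemma~\ref{lem:nuisance}, every half
satisfies $\|\widehat\Psi\|_A=O_p(1)$ and
\[
\bigl\|\overline{\widehat\Psi}_A-\mu_n\bigr\|
\le\kappa\,e_\pi e_v+O_p(n^{-1/2})=o_p(\|\mu_n\|).
\]
Taking the inner product of the two half-sample means gives
$\widehat U_\ell=\Delta_n\{1+o_p(1)\}$. By \eqref{eq:seminorm} with $y=0$,
\[
\widehat\sigma_\ell\le\sqrt{2/|\cL|}\;\|\widehat\Psi\|_\cL\,
\bigl\|\overline{\widehat\Psi}_\cR\bigr\|
=O_p\bigl(\sqrt{\Delta_n/n}\bigr)=o_p(\Delta_n).
\]
Thus $\widehat Z_\ell\pto+\infty$, the case $\widehat\sigma_\ell=0$ being
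covered by the convention in Section~\ref{sec:method}. It follows that
$p_{\mathrm{Bonf}}\pto0$.
\end{proof}

\section{Conclusion}

Although its features lie in a Hilbert space, the flow-matching test can be
analyzed through two scalar projections. The first shows that the direction
estimated from one half has nonvanishing variance, and the second is the test
statistic itself. Estimation of the regressions enters only through the mean
and the mean square of $\widehat\xi-\xi$. Like the theory of \citet{zhu}, ours
takes the accuracy of the regression estimators as an assumption and keeps the
kernel fixed, so it does not cover bandwidths selected from the evaluation
data.

\appendix
\section*{Appendix: Proof of Theorem~\ref{thm:char}}

Fix $x$ outside the exceptional null sets. Let $Y^{(a)}$ have the conditional
response law at $x$, and put $\zeta_t^{(a)}=(1-t)\zeta+tY^{(a)}$. Then
$u_a=v^{(a)}(\cdot,\cdot,x)$ is the regression function of $Y^{(a)}-\zeta$ on
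$(T,\zeta_T^{(a)})$. This pair has a positive density on
$(0,1)\times\mathbb R^{d_y}$. So if the two response laws agree, then $u_1=u_2$
Lebesgue-almost everywhere, and everywhere by continuity.

For the converse we use the standard duality argument for the continuity
equation; compare \citet[Proposition~8.1.7]{ags}. Suppose $u_1=u_2=u$. Fix
$t_0\in(0,1)$ and $f,\chi\in C_c^1(\mathbb R^{d_y})$ with $\chi(0)=1$, and put
$\chi_r(z)=\chi(z/r)$. Multiply $u$ by a smooth, compactly supported function
of $z$ that equals one on the support of $\chi_r$. The resulting field
$\widetilde u$ has a global $C^1$ flow on $[0,t_0]$. Let $g(t,z)$ be the value
of $f$ at the point that this flow reaches at time $t_0$ when started from $z$
at time $t$. Then
\[
|g|\le\|f\|_\infty,\qquad g(t_0,\cdot)=f,\qquad
\partial_tg+\widetilde u\cdot\nabla g=0 .
\]
The compactly supported $C^1$ function $\psi=\chi_rg$ therefore satisfies
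$\partial_t\psi+u\cdot\nabla\psi=g\,u\cdot\nabla\chi_r$. Differentiate $\psi$
along the segment $\zeta_t^{(a)}$, take expectations, and replace the velocity
$Y^{(a)}-\zeta$ by its conditional mean $u$. This gives
\begin{align*}
\bigl|\E(\chi_rf)(\zeta^{(a)}_{t_0})-\E\psi(0,\zeta)\bigr|
&=\Bigl|\int_0^{t_0}\E\,(g\,u\cdot\nabla\chi_r)(t,\zeta_t^{(a)})\,dt\Bigr|\\
&\le r^{-1}\|f\|_\infty\|\nabla\chi\|_\infty\E\|Y^{(a)}-\zeta\| .
\end{align*}
The term $\E\psi(0,\zeta)$ is the same for both groups. Letting $r\to\infty$
yields $\E f(\zeta_{t_0}^{(1)})=\E f(\zeta_{t_0}^{(2)})$, and letting
$t_0\uparrow1$ yields $\E f(Y^{(1)})=\E f(Y^{(2)})$. Since $f$ was arbitrary,
the two laws agree. \qed

\begin{thebibliography}{99}

\bibitem[Ambrosio et~al.(2008)]{ags}
Ambrosio, L., Gigli, N., and Savar\'e, G. (2008).
\emph{Gradient Flows in Metric Spaces and in the Space of Probability
Measures}, 2nd ed. Birkh\"auser.

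\bibitem[Billingsley(1995)]{billingsley}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. Wiley.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey,
W., and Robins, J. (2018). Double/debiased machine learning for treatment and
structural parameters. \emph{The Econometrics Journal}, 21, C1--C68.

\bibitem[Gao et~al.(2026)]{gao}
Gao, H., Huang, L., Yang, Y., and Shao, X. (2026). Testing equality of
conditional distributions via generative models. arXiv:2606.06930.

\bibitem[Hu and Lei(2024)]{hu}
Hu, X., and Lei, J. (2024). A two-sample conditional distribution test using
conformal prediction and weighted rank sum. \emph{Journal of the American
Statistical Association}, 119, 1136--1154.

\bibitem[Jin et~al.(2026)]{jin}
Jin, Z., Zhang, Y., Yang, Y., and Shao, X. (2026). Testing conditional
distribution equality using generative models. arXiv:2610.20447.

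\bibitem[Kim and Ramdas(2024)]{kim}
Kim, I., and Ramdas, A. (2024). Dimension-agnostic inference using cross
U-statistics. \emph{Bernoulli}, 30, 683--711. arXiv:2011.05068.

\bibitem[Leman et~al.(2026)]{leman}
Leman, R., Bozkurt, B., Tanji, S., Gretton, A., and Zenati, H. (2026). Doubly
robust deep kernel tests for structured outcomes. arXiv:2610.37227.

\bibitem[Lipman et~al.(2023)]{lipman}
Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M., and Le, M. (2023). Flow
matching for generative modeling. \emph{International Conference on Learning
Representations}.

\bibitem[Lundborg et~al.(2022)]{lundborg}
Lundborg, A. R., Shah, R. D., and Peters, J. (2022). Conditional independence
testing in Hilbert spaces with applications to functional data analysis.
\emph{Journal of the Royal Statistical Society, Series B}, 84, 1821--1850.

\bibitem[Martinez-Taboada et~al.(2023)]{martinez}
Martinez-Taboada, D., Ramdas, A., and Kennedy, E. H. (2023). An efficient
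doubly-robust test for the kernel treatment effect. arXiv:2304.13237.

\bibitem[Shah and Peters(2020)]{shah}
Shah, R. D., and Peters, J. (2020). The hardness of conditional independence
testing and the generalised covariance measure. \emph{The Annals of
Statistics}, 48, 1514--1538.

\bibitem[Shekhar et~al.(2022)]{shekhar}
Shekhar, S., Kim, I., and Ramdas, A. (2022). A permutation-free kernel
two-sample test. arXiv:2211.14908.

\bibitem[Zenati et~al.(2025)]{zenati}
Zenati, H., Bozkurt, B., and Gretton, A. (2025). Doubly-robust estimation of
counterfactual policy mean embeddings. arXiv:2506.02793.

\bibitem[Zhu and Zhao(2026)]{zhu}
Zhu, C., and Zhao, Y. (2026). Testing homogeneity of conditional distributions:
A $U$-statistic based on flow matching. arXiv:2611.35320.

\end{thebibliography}
\end{document}
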